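\documentclass{llncs}
\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{bm}
\usepackage{xspace}
\usepackage{mdframed}

\let\doendproof\endproof
\renewcommand\endproof{~\hfill$\qed$\doendproof}

\newcommand{\ep}{\varepsilon}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\mapmrf}{\textsc{Pairwise MAP MRF}\xspace}
\newcommand{\Tour}{\textsc{Tour}}

\title{A Simpler PTAS for MAP Assignment in Planar Graphs:
       One Register per Level}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of a theorem of Fox-Epstein, Levin, and Meierfrankenfeld:
maximum a posteriori assignment has a PTAS on planar pairwise Markov random
fields with nonnegative weights.
A walk around a breadth-first search tree writes the edges as nested
parentheses, and one register per level holds every label that the walk needs
to read.
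A three-line recurrence then solves any $k$ consecutive levels exactly.
The proof uses no triangulation, dual graph, separator, or tree or branch
decomposition, and the scheme runs in time linear in the size of the graph.
\end{abstract}

\section{Introduction}

A pairwise Markov random field (MRF) is a distribution on the labelings of a
graph in which a labeling $\bm{x}$ has probability proportional to
$\exp H(\bm{x})$, where $H$ has one term for each vertex and one for each edge.
A most likely labeling is called a maximum a posteriori (MAP) assignment.
Computing one is the following problem.

\begin{mdframed}[nobreak=true]
\noindent\mapmrf
\begin{description}
  \item[Instance:] a loopless graph $G=(V,E)$, labels $\LL=\{1,\ldots,L\}$,
    a function $\phi_v:\LL\to\mathbb{R}$ for each vertex $v$, and
    a function $\psi_{uv}:\LL^2\to\mathbb{R}$ for each edge $uv$.
  \item[Solution:] an assignment $\bm{x}\in\LL^V$.
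  \item[Maximize:]
    \[
      H(\bm{x})=\sum_{v\in V}\phi_v(x_v)+\sum_{uv\in E}\psi_{uv}(x_u,x_v).
    \]
\end{description}
\end{mdframed}

We use the convention $\psi_{vu}(b,a)=\psi_{uv}(a,b)$.
For a subgraph $B$, we write $H_B$ for the sum of the terms that belong to the
vertices and edges of $B$.
Components can be treated separately, so we take $G$ to be connected.

A \emph{polynomial-time approximation scheme} (PTAS) finds, for each fixed
$0<\ep<1$, an assignment worth at least $1-\ep$ times the optimum in polynomial
time.
We reprove the main theorem of Fox-Epstein, Levin, and
Meierfrankenfeld~\cite{FLM}, in this form:

\begin{theorem}\label{thm:main}
\mapmrf with nonnegative $\phi$ and $\psi$ has a PTAS on planar graphs.
Its running time is $O\big(kL^{3k}(|V|+|E|)\big)$, where $k=\lceil 1/\ep\rceil$.
\end{theorem}

As in~\cite{FLM}, the degrees are unrestricted, $L$ is part of the input, and
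arithmetic operations have unit cost.
Every finite score we compute is a sum of at most $|V|+|E|$ input values, so
the bit complexity is also polynomial for rational inputs.
The time bound given in~\cite{FLM} is $O(k^2L^{4k}|E|)$.
Their efficient PTAS for planar \textsc{Correlation Clustering}, obtained by
reduction to the case $L=4$, therefore follows from Theorem~\ref{thm:main} as
well.

The proof rests on one observation.
Whenever a depth-first walk of a tree stands at a vertex $v$, that vertex is
the most recently discovered one of its depth.
So if we choose labels as we discover vertices, we need to keep only the latest
label at each depth.
Planarity makes the edges open and close like parentheses along the walk, and
this lets us optimize the choices.

We use two outside results: the Jordan curve theorem, and the fact that the
clockwise edge orders of a plane drawing of a planar graph can be computed in
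linear time~\cite{HT,MM}.

\subsection{Outline}

Section~\ref{sec:prior} describes the earlier proofs and what we take from
them.
Section~\ref{sec:band} solves $k$ consecutive levels exactly, and
Section~\ref{sec:ptas} deduces Theorem~\ref{thm:main}.
These two sections contain the whole proof.
An example follows in Section~\ref{sec:example}, and closing remarks in
Section~\ref{sec:conclusions}.

\section{Prior Work}\label{sec:prior}

The plan of cutting a planar graph into bands of $k$ levels, solving each band
exactly, and keeping the best of the possible offsets is due to
Baker~\cite{Baker}.
It was applied to constraint satisfaction by Khanna and Motwani~\cite{KM}, and
to MRFs by Wang~\cite{Wang} and in~\cite{FLM}.
We follow it too, and Section~\ref{sec:ptas} is the usual averaging argument.
The difficulty lies in solving a band.

Baker does this with recursively constructed ``slices'' of a $k$-outerplanar
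graph.
Later proofs first show that a band has small treewidth or
branchwidth~\cite{RS,Bodlaender,Eppstein}, and then run a dynamic program on
the decomposition.
The proof in~\cite{FLM} supplies the dynamic program and cites
Tamaki~\cite{Tamaki} for the decomposition, whose construction passes through
medial graphs and carving width.

The simplest constructions we know are those of Biedl~\cite[Lemma~3]{Biedl} and
of Dujmovi\'c, Morin, and Wood~\cite[Theorem~12]{DMW}, both close to
Eppstein's~\cite{Eppstein}.
To solve a band by either route, one must
\begin{itemize}
  \item triangulate the graph;
  \item show that the duals of the edges outside a spanning tree form a tree;
  \item build a decomposition on that dual tree, and verify its separation
        property and its width; and
  \item prove a dynamic program correct on such decompositions.
\end{itemize}
Here the first three steps are replaced by Lemma~\ref{lem:word}, which records
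two elementary properties of a tree traversal.
The fourth becomes a recurrence on a string.

There are also frameworks for larger graph classes.
Dvo\v{r}\'ak's Baker game~\cite{Dvorak} reaches all proper minor-closed classes
through geodesic partitions and repeated layering.
Romero, Wrochna, and \v{Z}ivn\'y~\cite{RWZ} use the Sherali--Adams hierarchy;
for planar graphs, their analysis still needs a treewidth bound as input.

Our ingredients are classical.
Encoding a plane graph by parentheses along a walk around a spanning tree goes
back to Mullin~\cite{Mullin} and Walsh and Lehman~\cite{WL}; see
also~\cite{Turan,Bernardi}.
Such a walk is used in~\cite[Lemma~11]{DMW} to prove that a subgraph of the
dual is connected.
Indexing a substring by a start state and an end state is the method of
Bar-Hillel, Perles, and Shamir~\cite{BPS} for combining a context-free grammar
with a finite automaton.
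The resulting tables resemble Baker's, whose slices have a left and a right
boundary with one vertex per level.
Our contribution is to join these ingredients through the registers, so that no
slices or decompositions have to be constructed.

\section{\mapmrf in Bands of Bounded Height}\label{sec:band}

Fix a plane drawing of $G$, a root $r$, and a breadth-first search tree $T$
from $r$.
Let $d(v)$ be the depth of $v$ in $T$.
An edge $e=uv$ has two \emph{ends}, $e_u$ and $e_v$.
Let $W$ be the word written by $\Tour(r)$:

\begin{mdframed}[nobreak=true]
\noindent$\Tour(v)$:
\begin{enumerate}
  \item Write $v$.
  \item For each edge $e$ of $G$ at $v$, in clockwise order, beginning with
        the edge to the parent of $v$ (or anywhere if $v=r$):
  \begin{enumerate}
    \item Write $e_v$.
    \item If $e$ is the tree edge to a child $u$ of $v$, call $\Tour(u)$.
  \end{enumerate}
\end{enumerate}
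\end{mdframed}

Each vertex and each end occurs exactly once in $W$.
Two edges $e,f$ \emph{interleave} if their ends occur in the order $e,f,e,f$ or
$f,e,f,e$.

\begin{lemma}\label{lem:word}
The word $W$ has the following properties.
\begin{enumerate}
  \item[(a)] The last vertex of depth $d(v)$ written before an end $e_v$ is
             $v$.
  \item[(b)] No two edges interleave.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The call $\Tour(v)$ writes $v$ and later $e_v$.
Any vertex written in between is a proper descendant of $v$, and so is deeper.

(b) A tree edge appears as three consecutive letters $e_v\,u\,e_u$, so it
interleaves with nothing.
For the other edges, contract $T$ into the root in the drawing, one edge at a
time, parents before children.
Contracting the edge $e$ from $v$ to its child $u$ changes the clockwise list
of ends at the root as follows: $e_v$ is replaced by the other ends at $u$, in
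clockwise order starting after $e_u$.
This is exactly where, and in what order, $\Tour(u)$ writes them.
We finish with a single vertex and a loop for each non-tree edge, and the ends
of these loops occur clockwise in the order of $W$.
Two interleaving loops would be closed curves that meet in just one point and
cross there, contrary to the Jordan curve theorem.
\end{proof}

A \emph{band of height $k$} is a nonempty subgraph $B$ induced by the vertices
whose depths lie in a set $I$ of $k$ consecutive integers.
Its word $W_B$ is obtained from $W$ by keeping only the vertices of $B$ and the
ends of the edges of $B$.
Both parts of Lemma~\ref{lem:word} remain true for $W_B$, because order is
preserved and $v$ is kept whenever $e_v$ is.

\begin{theorem}\label{thm:band}
Given the word $W_B$ of a band of height $k$, an assignment maximizing $H_B$
can be computed in time $O(L^{3k}|W_B|)$.
\end{theorem}

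\begin{proof}
Keep one \emph{register}, holding a label, for each depth in $I$.
A \emph{state} $s\in\LL^I$ lists the contents of the registers.
Call a contiguous piece of $W_B$ \emph{closed} if it contains both ends or
neither end of each edge.
A \emph{run} of a closed piece starts in some state and processes the letters
from left to right:
\begin{itemize}
  \item at a vertex $v$, it chooses any label and stores it in register $d(v)$;
  \item at an end $e_v$, it reads register $d(v)$ and changes nothing.
\end{itemize}
The run earns $\phi_v(a)$ when it stores $a$ at $v$.
It earns $\psi_{uv}(a,b)$ for an edge $e=uv$ if it reads $a$ at $e_u$ and $b$
at $e_v$.
Let $F_A(s,t)$ be the most that a run of $A$ from state $s$ to state $t$ can
earn, or $-\infty$ if there is no such run.

In a run of the whole word $W_B$, the choices form an arbitrary assignment
$\bm{x}$ to the vertices of $B$.
By Lemma~\ref{lem:word}(a), every end $e_v$ reads $x_v$, so the run earns
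exactly $H_B(\bm{x})$.
Hence $\max_{\bm{x}}H_B(\bm{x})=\max_{s,t}F_{W_B}(s,t)$.

According to its first letter, a nonempty closed piece has the form $vC$ or the
form $e_uCe_vD$.
In the first case $C$ is closed.
In the second, an edge with one end in $C$ and the other in $D$ would
interleave with $e$, so $C$ and $D$ are closed by Lemma~\ref{lem:word}(b).
Write $s[i\gets a]$ for $s$ with register $i$ set to $a$.
Then
\begin{align}
  F_{\emptyset}(s,t) &= 0 \text{ if } s=t, \text{ and } -\infty
      \text{ otherwise},\label{eq:empty}\\
  F_{vC}(s,t) &= \max_{a\in\LL}\,
      \big\{\phi_v(a)+F_C(s[d(v)\gets a],t)\big\},\label{eq:vertex}\\
  F_{e_uCe_vD}(s,t) &= \max_{q\in\LL^I}\,
      \big\{\psi_{uv}(s_{d(u)},q_{d(v)})+F_C(s,q)+F_D(q,t)\big\}.
      \label{eq:edge}
\end{align}
The first two lines restate the definition of a run.
For the third, ends do not change the state.
So a run of $e_uCe_vD$ from $s$ to $t$ is any run of $C$ from $s$ to some $q$,
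followed by any run of $D$ from $q$ to $t$.
It earns what these two runs earn plus the term for $e$, whose ends are read in
states $s$ and $q$.

Starting from $W_B$, each use of \eqref{eq:vertex} or \eqref{eq:edge} removes
at least one letter and leaves disjoint pieces.
Thus $O(|W_B|)$ tables are needed.
Each has $L^{2k}$ entries, and each entry is a maximum of at most $L^k$ terms.
With states stored as base-$L$ integers, a term takes constant time.
Tracing back the maximizing choices gives a best run, and hence a best
assignment.
\end{proof}

In brief, a band is solved as follows.
\begin{mdframed}[nobreak=true]
\begin{enumerate}
  \item Compute the table $F_{W_B}$ recursively by
        \eqref{eq:empty}--\eqref{eq:edge}, one whole table per piece.
  \item Trace back from a largest entry, giving each vertex the label chosen
        for it in \eqref{eq:vertex}.
\end{enumerate}
\end{mdframed}

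\section{PTAS for Planar \mapmrf}\label{sec:ptas}

Let $k=\lceil 1/\ep\rceil$.
For each offset $j\in\{0,\ldots,k-1\}$, group the vertices by the value of
$\lfloor (d(v)+j)/k\rfloor$.
The groups induce disjoint bands of height $k$.
Let $G_j$ be the union of these bands.

\begin{mdframed}[nobreak=true]
\begin{enumerate}
  \item Compute the clockwise edge orders, the tree $T$, and the word $W$.
  \item For each offset $j$, solve every band of $G_j$ by
        Theorem~\ref{thm:band}, and let $\bm{x}^j$ be the union of the
        solutions.
  \item Output an $\bm{x}^j$ for which $H(\bm{x}^j)$ is largest.
\end{enumerate}
\end{mdframed}

\begin{proof}[of Theorem~\ref{thm:main}]
Step~1 takes linear time.
For each $j$, one pass over $W$ produces the words of all the bands.
Their total length is at most $|V|+2|E|$, so Theorem~\ref{thm:band} gives the
stated running time.

For the guarantee, let $\bm{x}^*$ maximize $H$.
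Since $T$ is a breadth-first search tree, the depths of adjacent vertices
differ by at most one.
An edge within a level lies in every $G_j$, as does every vertex.
An edge between depths $i-1$ and $i$ lies in $G_j$ unless $k$ divides $i+j$.
So each term of $H$ occurs in at least $k-1$ of the sums $H_{G_j}$.
All terms are nonnegative and $\bm{x}^j$ maximizes $H_{G_j}$, which gives
\[
  \sum_{j=0}^{k-1}H(\bm{x}^j)
  \;\ge\;\sum_{j=0}^{k-1}H_{G_j}(\bm{x}^j)
  \;\ge\;\sum_{j=0}^{k-1}H_{G_j}(\bm{x}^*)
  \;\ge\;(k-1)H(\bm{x}^*).
\]
The output is therefore worth at least
$(1-1/k)H(\bm{x}^*)\ge(1-\ep)H(\bm{x}^*)$.
\end{proof}

\section{An Example}\label{sec:example}

Draw $K_4$ with the root $r$ inside the clockwise triangle $u,v,w$, and number
the edges $ru,rv,rw,uw,uv,vw$ from $1$ to $6$.
The tree $T$ is the star at $r$, and
\[
  W=r\;1_r\;u\;1_u\;4_u\;5_u\;2_r\;v\;2_v\;5_v\;6_v\;3_r\;w\;3_w\;6_w\;4_w.
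\]
The triangle is a band $B$ of height one.
With parentheses added to show the nesting, its word is
\[
  W_B=u\;\big(4_u\;(5_u\;v\;5_v)\;(6_v\;w\;6_w)\;4_w\big).
\]
A single register holds $x_u$, then $x_v$, then $x_w$.
By the time edge $4$ closes, the register has been overwritten twice since it
held $x_u$.
The edge is still scored correctly, because \eqref{eq:edge} takes $x_u$ from
the state $s$ in which the edge opened, and $x_w$ from the state $q$ in which
it closes.

\section{Discussion \& Conclusions}\label{sec:conclusions}

Each assumption has one role in the proof.
Planarity gives Lemma~\ref{lem:word}(b).
Breadth-first search ensures that an edge is lost for at most one offset.
Nonnegativity is needed only in the final averaging, so Theorem~\ref{thm:band}
holds for weights of either sign.

The structure behind the earlier proofs is still present: the nesting of the
non-tree edges encodes the dual spanning tree.
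Accordingly, the exponent $3k$ is the one that also follows from the treewidth
bound $3k-1$ for $k$-outerplanar graphs~\cite{Bodlaender}, and we claim no
speedup over that route.
The saving is in the argument and the algorithm.
We never identify the boundary of a subproblem or prove that it separates the
graph, and no vertex term is counted twice and then corrected.
Cut vertices, large faces, and disconnected bands need no special treatment.

\end{document}
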